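# How Wide Is the Goldilocks Zone? Recovering Latent Domains from the Middle of the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregated domain generalization asks for a classifier that adapts to domains although its training set carries no domain labels. Thomas, Mahajan, Pentland and Dubey recover such labels by clustering a window of consecutive principal components, on the hypothesis that domain-specific variance lies in the middle of the spectrum. We ask how wide this window should be, and how many samples the hypothesis saves. In a model with one domain-specific principal direction, we give an explicit sample threshold for an arbitrary spectrum. A polynomial-time window scan attains it up to logarithms, and a low-degree lower bound matches it, whenever it lies above the effective dimension. For two equally likely domains and $d$ evenly spaced eigenvalues, the window must be wider than $d^2/n$ and narrower than $\sqrt n$. The threshold is then $n\approx d^{4/3}$, where previous efficient guarantees require $d^2$.

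## 1. Introduction

In *aggregated domain generalization*, data from several domains are pooled and the domain labels are discarded. Thomas et al. [1] reconstruct them as *pseudo-domains*. They run PCA on the features, drop the leading components as class-specific and the trailing ones as noise, and cluster the rest. They call the retained window $[d_{\rm start},d_{\rm end}]$ a "Goldilocks zone" and choose it by hyperparameter search.

It is not clear that this hypothesis should reduce the sample size. Efficiently clustering a two-component Gaussian mixture with unknown covariance is believed to require about $d^2$ samples [2]. Knowing that the separating direction is some middle eigenvector seems to give nothing, since estimating one of $d$ evenly spaced eigenvectors also takes about $d^2$ samples.

In this paper, we show that a window does better than both. Sampling noise spreads a middle eigenvector over about $d^2/n$ consecutive sample components. A fourth-moment method can search about $\sqrt n$ dimensions. A window can meet both requirements once $n\gg d^{4/3}$. Our contributions are as follows.

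- We bound, from both sides, the number of sample components over which a population component spreads. No eigengap or regularity of the spectrum is assumed.
- We give a window scan that recovers the domain-specific feature without knowing the spectrum. On evenly spaced spectra it uses $\tilde O(d^{4/3})$ samples for two balanced domains and $\tilde O(d^{6/5})$ for two unbalanced ones.
- We prove a matching lower bound for low-degree polynomials, spectrum by spectrum. Their coefficients may depend arbitrarily on the sample covariance, so any selection or reweighting of principal components is covered.

## 2. Related Work

**Clustering with Unknown Covariance.** Davis, Díaz and Wang [2] cluster two well-separated Gaussians with $\tilde O(d)$ samples by an integer program, and with $\tilde O(d^2)$ samples in polynomial time. More generally, a hidden direction whose first non-Gaussian moment has order $k$ is found efficiently from about $d^{k/2}$ whitened samples, and restricted classes of algorithms need this many [3–7]. Those lower bounds use isotropic data, which is the flat-spectrum case of our result. Within a window we use tensor unfolding [8], with sample splitting for the whitening as in [7]. The $w^{k/2}$ rate of this subroutine in dimension $w$ is not new.

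**Informative Middle Components.** Chang [9] observed that the leading components need not separate a mixture. Nadakuditi [10] showed that a middle component can be informative when its eigenvalue falls in a gap of the noise spectrum. We allow the domain-specific eigenvalue to lie inside the bulk, where every single sample component has vanishing correlation with it.

**Eigenvector Overlaps.** Ledoit and Péché [11] computed limiting overlaps between sample and population eigenvectors. Local laws refine this under regularity conditions [12], and Bai and Yao [13] characterized when a spike separates. For deformed Wigner matrices with regular spectrum, Benigni [14] proved that eigenvectors spread with a Cauchy profile, which suggests the width $d^2/n$. We use the leave-one-out identity of Silverstein and Bai [15] in a way that needs no regularity. To our knowledge, this spreading has not previously been connected to the computational threshold for clustering.

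## 3. Approach

We model the centered features of the aggregated training set as i.i.d. copies of
$$
x=\xi\,v_0+\sum_{i=1}^{d-1}\sqrt{\lambda_i}\,g_i\,v_i ,\qquad d\ge2. \tag{1}
$$
The orthonormal basis $(v_i)$ and the numbers $\lambda_i>0$ are unknown. The $g_i$ are independent standard Gaussians. The *domain-specific feature* $\xi$ is independent of them and has a fixed non-Gaussian, sub-Gaussian density with mean $0$ and variance $1$. Thus $x$ has covariance $\Sigma=\sum_{i\ge0}\lambda_iv_iv_i^\top$ with $\lambda_0=1$. Any number of eigenvalues may lie above or below $1$.

**Hermite Tensors.** Define symmetric tensors $\mathrm{He}_j(u)$ by
$$
\exp\big(\langle t,u\rangle-\|t\|^2/2\big)=\sum_{j\ge0}\langle \mathrm{He}_j(u),t^{\otimes j}\rangle/j!. \tag{2}
$$
Let $k\ge3$ be the least positive integer with $\beta:=\mathbb E\,\mathrm{He}_k(\xi)\neq0$. For two equally likely domains, $\xi=\pm\mu+\sqrt{1-\mu^2}\,g$ with $0<\mu<1$, which gives $k=4$ and $\beta=-2\mu^4$. Two domains of unequal probability give $k=3$.

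### 3.1 Obtaining Pseudo-Domains by a Window Scan

A *window* is a set of consecutive principal components. We fix its width from the sample size and try every position.

> **Algorithm 1.**
>
> **Training.** Input: $k$ and five batches of $n$ points. Put $L=\log(nd)$, $w=\min\{d,\lfloor n^{2/k}/L^4\rfloor\}$ and $\ell=\lfloor k/2\rfloor$.
>
> 1. Compute the leading $\min(n,d)$ eigenvectors of the second-moment matrix of batch 1.
> 2. For each window $W$ of $w$ of these eigenvectors:
>    - Project onto $W$ and whiten using the second moments of batch 2. Call this map $\phi_W$.
>    - Average $\mathrm{He}_k(\phi_W(x))$ over batches 3 and 4. Write the two averages as $w^\ell\times w^{k-\ell}$ matrices $T,T'$.
>    - Reshape the top left singular vector of $TT'^\top$ as a $w\times w^{\ell-1}$ matrix, and let $\hat b$ be its top left singular vector.
>    - Set $f_W=\langle\hat b,\phi_W\rangle$.
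> 3. Return the $\hat f=f_W$ that maximizes the absolute average of $\mathrm{He}_k(f_W(x))$ over batch 5.
>
> **Inference.** Assign the pseudo-domain of $x$ from the scalar $\hat f(x)$. For two equally likely domains, use its sign.

**A Remark on Running Time.** There are at most $n$ windows, and each tensor has at most $n^2$ entries. The running time is polynomial in $n$ and $d$, with an exponent independent of $k$.

## 4. Theoretical Guarantees

**Background.** Constants depend only on the law of $\xi$, and $n$ is assumed larger than such a constant. Limits are as $n\to\infty$, uniformly in $d$ and the spectrum. Define the *crowding* of the domain-specific eigenvalue and the *effective dimension* by
$$
H_n(w)=\sum_{i\ge1}\frac{\lambda_i^2}{n(\lambda_i-1)^2+w},\qquad d_e=\sum_{i\ge0}\min(\lambda_i,1)\le d .
$$
Our threshold $n_\star$ is the unique positive solution of
$$
\boxed{\ \sum_{i\ge1}\frac{\lambda_i^2}{n_\star(\lambda_i-1)^2+n_\star^{2/k}}=1.\ } \tag{3}
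$$
Since $wH_n(w)$ is a nondecreasing function of $w/n$, and $n^{2/k}/n$ decreases with $n$,
$$
\begin{aligned}
H_n(w)&\le n_\star^{2/k}/w&&\text{if } n\ge n_\star \text{ and } w\le n^{2/k},\\
H_n(w)&\ge n_\star^{2/k}/w&&\text{if } n\le n_\star \text{ and } w\ge n^{2/k}.
\end{aligned}\tag{4}
$$

Let $X\in\mathbb R^{n\times d}$ be the data matrix, and let $y=Xv_0$ list the $n$ values of $\xi$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $XX^\top/n$, with eigenvalues $s_1\ge\dots\ge s_n$. Put $a_j=\langle u_j,y\rangle/\|y\|$. Then $a_j^2$ is the fraction of the domain-specific feature carried by the $j$-th sample component, and $\sum_ja_j^2=1$.

**Results.** We first locate the domain-specific feature in the sample spectrum.

**Theorem 1 (Spreading).** *Let $d_e\le n$ and $L\ge\log(nd)$. With probability at least $1-e^{-L}$, the following hold for all $w\in[L^6,n]$.*

*(a) Some window $W$ with $|W|\le w$ has $\sum_{j\in W}a_j^2\ge1-C\,(H_n(w)+1/L)$.*

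*(b) If $H_n(w)\ge4$, then $\max_ja_j^2\le CL^5/w$.*

Part (a) leads to the guarantee for the scan.

**Theorem 2 (Recovery).** *Let $L=\log(nd)$ and $n\ge L^{6k}(n_\star+d_e)$. For a fresh point $x$ with domain-specific feature $\xi$, the output of Algorithm 1 satisfies*
$$
\min_\pm\ \mathbb E_x\big(\hat f(x)\pm\xi\big)^2\to0\quad\text{in probability}.
$$

For two equally likely domains, the Bayes rule for the domain label is $\operatorname{sign}\xi$. So $\operatorname{sign}\hat f$ attains the Bayes error in the limit, up to exchanging the two labels.

For the converse we use the low-degree framework [16] with a larger class of statistics.

**Definition 1.** A *degree-$D$ statistic with free PCA* is a function $f(X)=p_{X^\top X}(X)$. Here $p_S$ is a polynomial of degree at most $D$ whose coefficients are arbitrary measurable functions of $S$.

Let the basis $(v_i)$ be Haar distributed. As in a rotation test [17], we compare $X$ with $X^\circ=RX$, where $R$ is an independent Haar element of $O(n)$. This preserves the sample covariance exactly and mixes away the domains. If $\xi$ were Gaussian, $X$ and $X^\circ$ would have the same law.

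**Theorem 3 (Lower bound).** *Let $D\ge1$, $L=4D\log(nd)$ and $n\ge L^{42}$. Let $f$ be a degree-$D$ statistic with free PCA such that $\mathbb Ef(X^\circ)^2<\infty$. Then*
$$
|\mathbb Ef(X)-\mathbb Ef(X^\circ)|\le CL^{-1/2}\sqrt{\operatorname{Var}f(X^\circ)}
$$
*in each of the following cases.*

*(a) Too few samples: $d_e\le n\le n_\star/L^{8k}$.*

*(b) Too wide a window: $f$ depends only on $X^\top X$ and on $\operatorname{span}\{u_j:j\in W\}$. Here $W$ is a window of nonzero components chosen from $X^\top X$, with $L^{14}n^{2/k}\le|W|\le n/2$.*

Case (b) covers statistics that whiten a window and then treat all its directions alike.

**Remark 1 (Recovery implies detection).** Suppose half of the rows yield a linear feature whose correlation $\tau$ with $\xi$ is bounded away from zero. Evaluate it on the other half, rescale to unit mean square, and average $\mathrm{He}_k$. On $X$ the result is $\beta\tau^k+o_P(1)$. On $X^\circ$ the rescaled vector is uniform on a sphere, and the result is $o_P(1)$. Hardness of this test is therefore evidence against even weak recovery.

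**Remark 2 (Discussion).** Theorems 2 and 3(a) match up to logarithms whenever $n_\star$ exceeds $d_e$ by a sufficiently large polylogarithmic factor. Otherwise the scan uses $\tilde O(d_e)$ samples, and we claim no lower bound. Theorem 3 is unconditional for its class, which contains all ordinary polynomials of degree $D$. For general polynomial-time algorithms it is only evidence. Algorithm 1 splits the sample and is not literally in the class, and lattice methods can beat low-degree bounds when $\xi$ is discrete [18].

The proofs are in the Appendix.

## 5. Benchmark Spectra

We evaluate (3) analytically on four spectra.

| Spectrum | Order of $n_\star$ | $k=4$ | $k=3$ |
|---|---|---|---|
| Flat | $d^{k/2}$ | $d^2$ | $d^{3/2}$ |
| $\lambda_i=1-\delta$ for all $i\ge1$, $0<\delta\le\frac12$ | $\min(d/\delta^2,d^{k/2})$ | $\min(d/\delta^2,d^2)$ | $\min(d/\delta^2,d^{3/2})$ |
| Evenly spaced in $[\frac12,\frac32]$ | $d^{2k/(k+2)}$ | $d^{4/3}$ | $d^{6/5}$ |
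| Power law $j^{-\alpha}$, $\alpha>1$, with $v_0$ at rank $J\ge2$ | $J^{2k/(k+2)}$ | $J^{4/3}$ | $J^{6/5}$ |

The first two rows are immediate. In the last, the eigenvalue at rank $j$ is $(J/j)^\alpha$, and $d_e\asymp J$, with constants depending on $\alpha$. For $J/2\le j\le2J$, the distance of this eigenvalue from $1$ is of order $|j-J|/J$. The other ranks contribute $O(J/n)$ to $H_n(w)$. Hence, for $n/J^2\le w\le n$,
$$
H_n(w)\asymp\sum_{t=1}^{J}\frac1{nt^2/J^2+w}\asymp\frac J{\sqrt{nw}} .
$$
Setting $w=n^{2/k}$ gives the last row. The third row is the same calculation with $J=d$.

**Varying the Window Width.** For these last two spectra, take $J\ll n\ll J^2$ and ignore logarithms. By Theorem 1(b), a window much narrower than $J^2/n$ carries a vanishing fraction of the domain-specific feature, wherever it is placed. By Theorem 1(a), a well-placed window that is much wider carries almost all of it. By Theorem 3(b), a whitened window much wider than $n^{2/k}$ is low-degree hard to search. The Goldilocks zone is therefore
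$$
J^2/n\ \ll\ d_{\rm end}-d_{\rm start}\ \ll\ n^{2/k},
$$
and it is nonempty precisely when $n\gg n_\star$.

## 6. Discussion and Conclusion

Under the middle-of-the-spectrum hypothesis of [1], sample PCA is useful long before its individual eigenvectors are accurate. It confines the domain-specific feature to a window small enough for a moment method. Equation (3) measures the saving, and Theorem 3 shows that no other use of the sample covariance lets low-degree statistics do substantially better.

The model has one domain-specific direction, which is exactly principal, and its other components are Gaussian. We also run a moment step before clustering, so our guarantee does not cover the $k$-means step of [1]. Several dependent domain-specific directions, and approximate alignment with the principal axes, are natural next cases.

## Appendix A. Concentration Inequalities

We use three published bounds. In the first two, $C$ depends on the sub-Gaussian constant.

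**(F1)** [19] Let $g$ have independent, centered, unit-variance sub-Gaussian coordinates, and let $P$ be an orthogonal projector of rank $r$. Then $|\|Pg\|^2-r|\le C(\sqrt{rt}+t)$ with probability at least $1-2e^{-t}$.

**(F2)** [20] Consider a centered vector with covariance $\Sigma$, whose linear functionals have sub-Gaussian norm at most a constant times their standard deviation. Let $r=\operatorname{tr}\Sigma/\|\Sigma\|$, $t\ge1$ and $r+t\le n$. The second-moment matrix of $n$ copies satisfies $\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{(r+t)/n}$ with probability at least $1-e^{-t}$.

**(F3)** [21] For independent centered $d_1\times d_2$ matrices $M_i$, put $v=\max\{\|\sum\mathbb EM_iM_i^\top\|,\|\sum\mathbb EM_i^\top M_i\|\}$. Then
$$
\mathbb E\Big\|\sum M_i\Big\|^2\le C\log^2(d_1+d_2)\,\big(v+\mathbb E\max_i\|M_i\|^2\big).
$$

## Appendix B. Proof of Theorem 1

We need two lemmas on the resolvent. Write
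$$
G=XX^\top/n=\sum_{i\ge0}\lambda_iz_iz_i^\top,\qquad z_i=Xv_i/\sqrt{n\lambda_i},\qquad G_i=G-\lambda_iz_iz_i^\top .
$$
The $z_i$ are independent. For $\zeta=\theta+\mathrm i\eta$ with $\eta>0$, set
$$
m=\tfrac1n\operatorname{tr}(G-\zeta)^{-1},\qquad q_i=z_i^\top(G_i-\zeta)^{-1}z_i,
$$
$$
\kappa_j=\frac{\eta^2}{|s_j-\zeta|^2},\qquad \nu=\sum_j\kappa_j=n\eta\operatorname{Im}m .
$$
The number $\nu$ is a smoothed count of the eigenvalues within $\eta$ of $\theta$.

**Lemma 1.** *With probability at least $1-e^{-L}$, we have $|\|y\|^2-n|\le C(\sqrt{Ln}+L)$, and*
$$
|q_i-m|\le (C/L)\operatorname{Im}m
$$
*for all $i$ and all $\zeta$ with $\nu\ge L^5$.*

*Proof.* Let $(t_j,e_j)$ be the ordered eigenpairs of $G_i$, and put $\chi_j=n\langle z_i,e_j\rangle^2-1$. Apply (F1) conditionally on $G_i$, with a union bound over at most $dn^2\le e^{2L}$ cases. With probability at least $1-e^{-L}$,
$$
\Big|\sum_{j\in I}\chi_j\Big|\le C(\sqrt{L|I|}+L)
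$$
for all $i$ and all intervals $I\subseteq[n]$. The case $i=0$, $I=[n]$ gives the first claim. The rest is deterministic.

A rank-one perturbation changes the trace of the resolvent by at most $1/\eta$. So $\sum_j\eta^2/|t_j-\zeta|^2\le2\nu$. Let $I_s$ index the $t_j$ lying between $\theta$ and $s$. Then
$$
|I_s|\le\min\{n,\ 2\nu|s-\zeta|^2/\eta^2\}.
$$
Write $(t-\zeta)^{-1}$ as $\int_t^\infty(s-\zeta)^{-2}ds$ for $t\ge\theta$, and as $-\int_{-\infty}^t(s-\zeta)^{-2}ds$ for $t<\theta$. This gives
$$
n|q_i-m|\le\frac1\eta+\Big|\sum_j\frac{\chi_j}{t_j-\zeta}\Big|
\le\frac1\eta+C\int_{\mathbb R}\frac{\sqrt{L|I_s|}+L}{|s-\zeta|^2}\,ds
\le\frac C\eta\big(\sqrt{L\nu}\,\log n+L\big),
$$
where the integral is split at $|s-\theta|=\eta\sqrt n$. Divide by $n\operatorname{Im}m=\nu/\eta$, and use $\nu\ge L^5$ and $\log n\le L$. ∎

**Lemma 2.** *On the event of Lemma 1, suppose $\nu\ge L^5$. Put $\omega=-1/m$ and $h(\omega)=\frac1n\sum_{i\ge0}\lambda_i^2/|\omega-\lambda_i|^2$. Then*
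$$
\sum_j\kappa_ja_j^2=\big(1+O(1/L)\big)\frac{\eta\operatorname{Im}\omega}{|\omega-1|^2}. \tag{5}
$$
*If also $|\omega|\ge1/2$ and $d_e\le n$, then*
$$
\frac{\eta}{\operatorname{Im}\omega}=1-h(\omega)+O\Big(\frac{1+h(\omega)}L\Big). \tag{6}
$$

*Proof.* The Sherman–Morrison formula gives $z_i^\top(G-\zeta)^{-1}z_i=q_i/(1+\lambda_iq_i)$. Since $|1+\lambda_im|\ge\lambda_i\operatorname{Im}m$, Lemma 1 gives
$$
|1+\lambda_iq_i|=(1+O(1/L))\,|1+\lambda_im| .
$$
Also $\operatorname{Im}m/|1+\lambda m|^2=\operatorname{Im}\omega/|\omega-\lambda|^2$. Taking $i=0$ and imaginary parts,
$$
\|z_0\|^2\sum_j\kappa_ja_j^2=\frac{\eta\operatorname{Im}q_0}{|1+q_0|^2}.
$$
Here $\|z_0\|^2=1+O(1/L)$, because $n\ge\nu\ge L^5$. This proves (5).

Taking the trace of $G(G-\zeta)^{-1}$ gives
$$
1+\zeta m=\frac1n\sum_i\frac{\lambda_iq_i}{1+\lambda_iq_i}.
$$
Replace each $q_i$ by $m$, and divide by $m$:
$$
\zeta-\omega=\frac1n\sum_i\frac{\lambda_i\omega}{\omega-\lambda_i}
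+O\Big(\frac{\operatorname{Im}\omega}{Ln}\sum_i\frac{\lambda_i|\omega|}{|\omega-\lambda_i|^2}\Big).
$$
The first term on the right has imaginary part $-h(\omega)\operatorname{Im}\omega$. In the error, a summand with $\lambda_i\le|\omega|/2$ is at most $8\min(\lambda_i,1)$. Any other summand is at most $2\lambda_i^2/|\omega-\lambda_i|^2$. Taking imaginary parts proves (6). ∎

*Proof of Theorem 1.* Work on the event of Lemma 1. Put $\gamma=\sqrt{w/(4n)}\le1/2$ and $H=H_n(w)$.

(a) We may assume $H\le1/100$, since the claim is otherwise trivial. We look for a point $\zeta$ at which $\omega=1+\mathrm i\gamma$.

The function $-1/m$ is real rational and equals $\zeta+O(1)$ at infinity. Its imaginary part has the sign of $\operatorname{Im}\zeta$. Write it in lowest terms as $P/Q$, with $\deg P=\deg Q+1$. For $t\ge\gamma$, the roots of $P-(1+\mathrm it)Q$ lie in the upper half-plane and can be labelled continuously in $t$. One root $\zeta_t$ equals $\mathrm it+O(1)$ as $t\to\infty$. Write $\eta_t=\operatorname{Im}\zeta_t$.

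For $t\ge\gamma$ we have $h(1+\mathrm it)\le4H+4/w$. Whenever $\eta_t\ge t/2$,
$$
\nu=\frac{n\eta_tt}{1+t^2}\ge\frac w{10}\ge L^5,
$$
and (6) improves the inequality to $\eta_t>3t/4$. Since $\eta_t/t\to1$, continuity gives $\eta_t\ge t/2$ for all $t\ge\gamma$.

Take $t=\gamma$. Equations (6) and (5) give
$$
\eta/\gamma=1+O(H+1/L),\qquad \sum_j(1-\kappa_j)a_j^2=O(H+1/L),
$$
and (6) also gives $\eta\le2\gamma$. The set $W=\{j:\kappa_j\ge1/2\}$ is an interval, with $|W|\le2\nu\le2n\eta\gamma\le w$. Outside it, $1-\kappa_j\ge1/2$, so $\sum_{j\notin W}a_j^2=O(H+1/L)$. Indices with $s_j=0$ have $a_j=0$ and can be dropped.

(b) Fix $j$ with $s_j>0$. Almost surely the nonzero eigenvalues of $G_0$ are simple, so $s_j$ has multiplicity at most two. Take $\theta=s_j$. As $\eta$ grows, $\nu$ increases continuously from at most $2$ to $n$. Choose $\eta$ with $\nu=L^5$.

If $|\omega-1|\le\gamma$, then $|\omega|\ge1/2$ and $h(\omega)\ge H/2\ge2$. The right side of (6) would then be negative, which is impossible. So $|\omega-1|>\gamma$, and (5) gives
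$$
a_j^2\le\frac{2\eta\operatorname{Im}\omega}{|\omega-1|^2}
=\frac{2\nu}n\,\frac{|\omega|^2}{|\omega-1|^2}
\le\frac{2L^5}n\Big(1+\frac1\gamma\Big)^2\le\frac{18L^5}w .\qquad∎
$$

## Appendix C. Proof of Theorem 2

We first analyze one window. Condition on batch 1, and let $V_W$ hold the eigenvectors in $W$. The exactly whitened projection is
$$
\tilde x=(V_W^\top\Sigma V_W)^{-1/2}V_W^\top x=\Gamma^\top(\xi,g_1,\dots,g_{d-1}),\qquad\Gamma^\top\Gamma=I_w .
$$
Put $b=\mathbb E[\xi\tilde x]$. By (2), $\mathrm{He}_j(\Gamma^\top u)=(\Gamma^\top)^{\otimes j}\mathrm{He}_j(u)$. Hence $\mathbb E\,\mathrm{He}_j(\tilde x)=0$ for $1\le j<k$, and $\mathbb E\,\mathrm{He}_k(\tilde x)=\beta b^{\otimes k}$.

Let $\Xi$ be the centered average of $\mathrm{He}_k(\tilde x)$ over a fresh batch, written as a $w^\ell\times w^{k-\ell}$ matrix. Put $c=1+k/2$ and $\rho=w^{k/2}/n\le L^{-2k}$.

**Lemma 3.** *For $1\le j\le k$, $p\ge2$ and any tensor $F$,*
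$$
\|\langle\mathrm{He}_j(\tilde x),F\rangle\|_{L^p}\le Cp^{j/2}\|F\|_F. \tag{7}
$$
*For a fixed $w^{k-\ell}\times r$ matrix $Y$ with $w^\ell\le r\le w^k$,*
$$
\mathbb E\|\Xi Y\|^2\le CL^{2c}\,(r/n)\,\|Y\|^2. \tag{8}
$$

*Proof.* Expand $\langle\mathrm{He}_j(\tilde x),F\rangle=\sum_{t=0}^j\mathrm{He}_t(\xi)Q_t$. Here $Q_t$ is a polynomial of degree at most $j-t$ in the $g_i$, and Hermite orthogonality gives $\|Q_t\|_{L^2}\le C\|F\|_F$. Sub-Gaussianity gives $\|\mathrm{He}_t(\xi)\|_{L^p}\le Cp^{t/2}$. Gaussian hypercontractivity gives $\|Q_t\|_{L^p}\le p^{(j-t)/2}\|Q_t\|_{L^2}$. Independence now yields (7).

Let $M$ be one centered, unfolded copy of $\mathrm{He}_k(\tilde x)$. Applying (7) entry by entry gives, for unit vectors $u,u'$,
$$
\mathbb E\|u^\top MY\|^2\le C\|Y\|_F^2,\qquad \mathbb E\|MYu'\|^2\le Cw^\ell\|Y\|^2,
$$
$$
\big\|\,\|MY\|_F\big\|_{L^p}^2\le Cp^kw^\ell\|Y\|_F^2 .
$$
Apply (F3) to $n$ copies of $MY/n$, using $\|Y\|_F^2\le r\|Y\|^2$. The variance term is at most $Cr\|Y\|^2/n$. With $p=2L$ and $w^\ell\le n$, the maximum term is at most $CL^kr\|Y\|^2/n$. This proves (8). ∎

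**Lemma 4.** *If $\|b\|\to1$, then $\min_\pm\mathbb E_x(f_W(x)\pm\xi)^2\to0$ in probability.*

*Proof.* Let $I+\Delta$ be the second-moment matrix of $\tilde x$ on batch 2, and put $A=(I+\Delta)^{-1/2}$. By (7) and (F2), $\|\Delta\|_F=O_P(w/\sqrt n)$ and $\|\Delta\|=o_P(1)$. The map $\phi_W(x)$ equals $A\tilde x$ up to an orthogonal transformation, which does not affect $\pm f_W$. So take $\phi_W(x)=A\tilde x$.

Substituting $s=At$ in (2) gives
$$
\mathrm{He}_k(A\tilde x)=A^{\otimes k}\sum_{j=0}^{\ell}c_j\operatorname{Sym}\big(\mathrm{He}_{k-2j}(\tilde x)\otimes\Delta^{\otimes j}\big),
$$
where the $c_j$ depend only on $k$ and $c_0=1$. Average this over a batch. By (7), a term with $1\le j<k/2$ has Frobenius norm
$$
O_P\Big(\sqrt{w^{k-2j}/n}\,\big(w/\sqrt n\big)^j\Big)=O_P(\rho).
$$
A term with $j=k/2$ occurs only for $k\ge4$, and its norm is $O_P((w/\sqrt n)^{k/2})=O_P(\rho)$. Therefore
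$$
TT'^\top=A^{\otimes\ell}(B+\Xi)\,K\,(B'+\Xi')^\top A^{\otimes\ell},\qquad K=(A^2)^{\otimes(k-\ell)} .
$$
Here $B$ and $B'$ are within $O_P(\rho)$ of the unfolding of $\beta b^{\otimes k}$, and primes refer to batch 4.

The matrix $\Xi$ is independent of $(K,B',\Xi')$, and $\Xi'$ is independent of $(K,B)$. Three applications of (8) give
$$
\|\Xi'\|=O_P\big(L^c\sqrt{w^{k-\ell}/n}\big),\qquad \|BK\Xi'^\top\|=O_P(L^c\sqrt\rho),
$$
$$
\|\Xi K(B'+\Xi')^\top\|=O_P\big(L^c\sqrt{w^\ell/n}\,(1+\|\Xi'\|)\big)=O_P\big(L^c\sqrt\rho+L^{2c}\rho\big).
$$
Since $L^{2c}\rho\le L^{2-k}\to0$, we obtain
$$
TT'^\top=\beta^2\,b^{\otimes\ell}(b^{\otimes\ell})^\top+o_P(1)
$$
in operator norm. The top singular vector of a rank-one matrix of constant norm is stable under such a perturbation. Using this twice gives $\hat b=\pm b+o_P(1)$. Finally, $f_W=\langle A\hat b,\tilde x\rangle$ and $\mathbb E(\xi-\langle b,\tilde x\rangle)^2=1-\|b\|^2$. ∎

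*Proof of Theorem 2.* We first find a window with $\|b\|\to1$. If $w=d$, the full window has $\|b\|=1$. Otherwise $w\ge L^6$, and (4) gives $H_n(w)\le2L^{-8}$. With probability tending to one, Theorem 1(a) supplies a window with $\sum_{j\notin W}a_j^2=o(1)$. Enlarge it to width $w$.

Let $e=v_0-V_WV_W^\top v_0$, so $\|e\|\le1$. On batch 1,
$$
e^\top\hat\Sigma e=\frac{\|y\|^2}n\sum_{j\notin W}a_j^2=o(1).
$$
The covariance of $(\Sigma+I)^{-1/2}x$ has norm in $[\frac12,1]$ and trace at most $d_e=o(n)$. By (F2), with probability tending to one,
$$
e^\top\Sigma e\le e^\top\hat\Sigma e+o(1)\,(e^\top\Sigma e+1).
$$
Thus $e^\top\Sigma e=o(1)$. Now $\xi-\langle e,x\rangle$ is a linear function of $\tilde x$, and $\langle b,\tilde x\rangle$ is the best such approximation to $\xi$. So $1-\|b\|^2\le e^\top\Sigma e=o(1)$, and Lemma 4 applies to this window.

It remains to check the selection step. Apply (F2) with $t=2L$ and a union bound over the at most $n$ windows. Every candidate $f_W$ then has variance $1+o(1)$. After normalization, it has the form $\tau_W\xi+\sqrt{1-\tau_W^2}\,g$ with $g$ an independent standard Gaussian. Hence
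$$
\mathbb E_x\mathrm{He}_k(f_W(x))=\beta\tau_W^k+o(1)
$$
uniformly in $W$. Each batch-5 average has fourth central moment $O(n^{-2})$, so all these averages are simultaneously within $o_P(1)$ of their means. One window has $|\tau_W|\to1$ in probability, and therefore so does the selected window. ∎

## Appendix D. Proof of Theorem 3

We begin with a counting lemma and some facts about spherical harmonics.

**Lemma 5.** *Let $\pi$ be a uniform permutation of the $n$ coordinates. For every $j\ge1$,*
$$
\mathbb E_y\big\|\mathbb E_\pi\mathrm{He}_j(\pi y)\big\|_F^2\le(Cj^3)^j\,n^{j/k}.
$$

*Proof.* The left side equals $\mathbb E_\pi\mathbb E_y\langle\mathrm{He}_j(y),\mathrm{He}_j(\pi y)\rangle$. The entry of $\mathrm{He}_j(y)$ at an index tuple is $\prod_{i\in I}\mathrm{He}_{\alpha_i}(y_i)$, where $I$ is the set of its indices and the $\alpha_i$ are their multiplicities. At most $n^sj^j$ tuples have $|I|=s$.

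Fix such a tuple. Its contribution vanishes unless every $i\in I\setminus\pi I$ has $\alpha_i\ge k$. This forces $|I\cap\pi I|\ge t$, where $t=\max\{0,\lceil s-j/k\rceil\}$. That event has probability at most
$$
\binom st(s/n)^t\le(2j)^j\,n^{j/k-s}.
$$
For each $\pi$, Cauchy–Schwarz bounds the contribution by $\prod_{i\in I}\mathbb E\,\mathrm{He}_{\alpha_i}(\xi)^2\le(Cj)^j$. The last bound follows from $\mathrm{He}_\alpha(u)=\mathbb E(u+\mathrm ig)^\alpha$ and sub-Gaussianity. Sum over the tuples and over $s\le j$. ∎

Let $\mathcal T_j$ be the space of symmetric traceless tensors of order $j$ on $\mathbb R^n$, with orthogonal projector $\Pi_j$ and dimension $N_j\le n^j$. These spaces are absolutely irreducible, pairwise inequivalent representations of $O(n)$. For a unit vector $a$, put
$$
\psi_j(a)=\Pi_ja^{\otimes j}/\|\Pi_ja^{\otimes j}\| .
$$
The addition theorem says that $N_j\langle\psi_j(a),\psi_j(b)\rangle$ is the kernel of the projection onto spherical harmonics of degree $j$. We also have
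$$
\|\Pi_ja^{\otimes j}\|^2\ge2^{-j}. \tag{9}
$$
To see this, take a unit vector $a'\perp a$. The tensor $\operatorname{Re}(a+\mathrm ia')^{\otimes j}$ is traceless, has norm at most $2^{j/2}$, and has inner product $1$ with $a^{\otimes j}$.

**Lemma 6.** *Let $R$ be Haar on $O(n)$, and let $\varphi$ be a polynomial of degree at most $D$ in its entries. For unit vectors $a,b$,*
$$
\mathbb E[\varphi(R)\mid Ra=b]=\mathbb E\varphi(R)+\sum_{j=1}^DN_j\,\mathbb E\big[\varphi(R)\,\langle R^{\otimes j}\psi_j(a),\psi_j(b)\rangle\big].
$$

*Proof.* The vector $Ra$ is uniform on the sphere. By the addition theorem, the $j$-th summand is the degree-$j$ harmonic component of the left side, which is a continuous function of $b$.

For $j>D$ this component vanishes by Schur orthogonality, because $\mathcal T_j$ does not occur in a tensor power of $\mathbb R^n$ of order less than $j$. Indeed, rotations of a coordinate plane by angle $\vartheta$ act on $(e_1+\mathrm ie_2)^{\otimes j}$ with frequency $j$ in $\vartheta$, and lower tensor powers have only smaller frequencies. ∎

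*Proof of Theorem 3.* Put $S=X^\top X$ and $\bar y=y/\|y\|$. Choose eigenvectors $\hat v_i$ of $S$ measurably. Let $X_S$ be the $n\times d$ matrix with rows $\sqrt{ns_i}\,\hat v_i^\top$, padded with zero rows. With the corresponding choice of the $u_i$,
$$
X=UX_S,\qquad U=(u_1,\dots,u_n),\qquad a=X_Sv_0/\|y\|,\qquad Ua=\bar y .
$$
Let $\mathcal G$ be generated by $S$ and the unordered entries of $y$. We use three symmetries.

1. Given $y$ and the basis, the law of $X$ is invariant under left multiplication by orthogonal matrices fixing $y$. So, given $(y,S,v_0)$, it is the law of $RX_S$, with $R$ Haar conditioned on $Ra=\bar y$.
2. The rows of $X$ are exchangeable given the basis. So, given $\mathcal G$, the entries of $y$ are in uniformly random order, independently of $a$.
3. Given $y$, the pair $(S,v_0)$ has the same law as $(QSQ^\top,Qv_0)$ for every $Q\in O(d)$. So, given $(S,y)$, the law of $v_0$ is invariant under reflection along each $\hat v_i$. Hence, given $\mathcal G$, the law of $a$ is invariant under coordinate sign changes.

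Apply Lemma 6 to $\varphi(R)=p_S(RX_S)$. The first two symmetries give
$$
\mathbb Ef(X)-\mathbb Ef(X^\circ)=\mathbb E\Big[\varphi(R)\sum_{j=1}^D\Lambda_j\Big],
$$
where $R$ is Haar and independent of $X$, and
$$
\Lambda_j=N_j\langle R^{\otimes j}A_j,B_j\rangle,\qquad A_j=\mathbb E[\psi_j(a)\mid\mathcal G],\qquad B_j=\mathbb E[\psi_j(\bar y)\mid\mathcal G].
$$
By Schur orthogonality, the $\Lambda_j$ are centered and orthogonal given $\mathcal G$, and $\mathbb E[\Lambda_j^2\mid\mathcal G]=N_j\|A_j\|^2\|B_j\|^2$. Since $\varphi(R)$ has the law of $f(X^\circ)$, Cauchy–Schwarz reduces the theorem to
$$
\sum_{j=1}^Dn^j\,\mathbb E\big[\|A_j\|^2\|B_j\|^2\big]\le C/L. \tag{10}
$$

Let $a'$ be a conditionally independent copy of $a$ given $\mathcal G$. By (9), the third symmetry and Khintchine's inequality,
$$
\|A_j\|^2\le2^j\,\mathbb E\big[\langle a,a'\rangle^j\mid\mathcal G\big]\le(2\sqrt j)^j\,\mathbb E\big[\|a\|_\infty^j\mid\mathcal G\big].
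$$
We always have $\|B_j\|\le1$. Moreover $\Pi_jy^{\otimes j}=\Pi_j\mathrm{He}_j(y)$, since every other term of $\mathrm{He}_j(y)$ contains an identity factor. So, when $\|y\|^2\ge n/2$, (9) gives
$$
\|B_j\|^2\le(4/n)^j\,\big\|\mathbb E_\pi\mathrm{He}_j(\pi y)\big\|_F^2 .
$$

Put $w=L^{14}n^{2/k}$, which lies in $[L^6,n]$ because $n\ge L^{42}$. We claim that, outside an event of probability $2e^{-L}$,
$$
\|y\|^2\ge n/2\qquad\text{and}\qquad\|a\|_\infty^2\le CL^5/w. \tag{11}
$$

In case (a), (4) gives $H_n(w)\ge L^2\ge4$. So (11) follows from Lemma 1 and Theorem 1(b).

In case (b), we first modify $a$. We have $\varphi(RO)=\varphi(R)$ for every orthogonal $O$ preserving the coordinate blocks $W$ and $[n]\setminus W$. We may therefore replace $a$ throughout by $Oa$, with $O$ conditionally Haar in this subgroup. This keeps the conditional independence and sign symmetry used above. Both blocks have size at least $w$. A coordinate of a uniform unit vector in $\mathbb R^r$ exceeds $t$ in absolute value with probability at most $2e^{-rt^2/2}$. A union bound, together with (F1), gives (11).

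Since $B_j$ is $\mathcal G$-measurable, we can combine these bounds by splitting the expectation according to (11). By Lemma 5, the $j$-th term of (10) is at most
$$
\Big(\frac{Cj^7L^5n^{2/k}}w\Big)^{j/2}+2\,(2n\sqrt j)^je^{-L}.
$$
As $j\le D\le L$, the first part is at most $(C/L)^j$, and these sum to $O(1/L)$. The second parts sum to at most $2n^{3D}e^{-L}\le2n^{-D}\le2/L$. This proves (10). ∎
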